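\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}}

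\title{Limits of Spectral Bayesian Regression on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well procedures that are diagonal in spherical harmonics can
estimate a spatially inhomogeneous function on $\Sd$, $d\ge2$, under
integrated squared loss. The function lies in a Besov ball $B^s_{p,q}$ with
$1\le p<2$, and we write $\tau=1/p-1/2$. For $s>d/p$, in the Gaussian sequence
model and under uniform random design, the best such procedures behave as if
the smoothness were $s-\kappa\tau$. Here $\kappa=d$ for data-driven scalar
shrinkage of the multipoles, $\kappa=(d+1)/2$ for nonlinear rules acting on
single coefficients in the best harmonic basis, and $\kappa=1$, with an exact
logarithmic factor, for nonlinear rules acting on single multipoles. In the
sequence model the exact rates are obtained for all $s>d\tau$, assuming
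$q\le p$ at two critical values of $s$ where the rates change form.

The lower bounds carry over to posteriors formed from the diagonal likelihood.
An isotropic non-Gaussian prior with independent multipoles attains the rate
with $\kappa=1$. The rate with $\kappa=(d+1)/2$ is attained in an explicit
orthonormal basis of spherical harmonics satisfying the optimal bound
$\sup_x\sum_m|Y_{\ell,m}(x)|\le C\ell^{3(d-1)/4}$.

\medskip\noindent\textbf{Keywords:}
Bayesian nonparametric regression; Spherical harmonics; Besov spaces;
Minimax lower bounds; Posterior contraction; Eigenfunction estimates;
Local cosine bases.

\medskip\noindent\textbf{MSC (2020):} 62G08; 62G20; 62C20; 33C55; 42C10
\end{abstract}

\section{Introduction}

Statistical methods for data on the unit sphere $\Sd$ are often formulated in
the harmonic domain. A function is split into its multipoles, that is, its
projections onto the eigenspaces of the Laplace--Beltrami operator, and these
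are processed one at a time. This is natural for isotropic Gaussian fields,
whose multipoles are independent (see, e.g., \cite{MP11}).

Durastanti \cite{Dur26} develops Bayesian regression from this viewpoint. A
truncated isotropic Gaussian prior is combined with a diagonal Gaussian
likelihood for the empirical harmonic coefficients, and minimax contraction
rates over Sobolev balls are derived for correctly calibrated priors. That
paper stresses the role of the growing multiplicities of the eigenvalues. It
also remarks that spatially inhomogeneous classes typically call for localized
systems, together with nonlinear or hierarchical regularization. This raises
the question of how far the method can be taken if Gaussianity and linearity
are abandoned but the diagonal structure is kept.

We answer this question for Besov balls $B^s_{p,q}(\Sd)$ with $d\ge2$ and
$1\le p<2$. Put $\tau=1/p-1/2$. Up to logarithmic factors, which we also
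identify, the best squared $L^2$ error is $n^{-e(\kappa)}$, where
\begin{equation}\label{eq:exponent}
e(\kappa)=\min\left\{\frac{2(s-\kappa\tau)}{2(s-\kappa\tau)+d},\
\frac{2(s-d\tau)}{2(s-d\tau)+\kappa}\right\}
\end{equation}
and $\kappa$ depends on the sense in which the procedure is diagonal; see
Table~\ref{tab}. The results hold for $s>d\tau$ in the Gaussian sequence model
and for $s>d/p$ in regression with uniform random design. When
$s=(d+\kappa)\tau$ and $\kappa<d$, the exact logarithmic factor is established
for $q\le p$.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Procedure & $\kappa$ & $e(\kappa)$ for $B^3_{1,q}(\mathbb S^2)$\\
\midrule
Scalar shrinkage of each multipole & $d$ & $2/3$\\
One coefficient at a time, best harmonic basis & $(d+1)/2$ & $9/13$\\
One multipole at a time & $1$ & $5/7$\\
Unrestricted (classical) & $0$ & $3/4$\\
\bottomrule
\end{tabular}
\caption{The cost of diagonality. A larger exponent means a faster rate.}
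\label{tab}
\end{table}

The function $e$ is strictly decreasing. Hence every procedure of these three
kinds misses the minimax rate by a power of $n$. On the other hand, the
multiplicities leave room for a polynomial improvement over all isotropic
Gaussian priors, even those whose angular power spectrum is learned from the
data. Of the $d\tau$ derivatives lost by such priors, all but $\tau$ are
recovered by a prior that is still isotropic and still has independent
multipoles.

The suboptimality of linear estimators for $p<2$ is classical \cite{DJ98}, and
Agapiou and Wang \cite{AW24} showed that Gaussian priors in white noise are
limited to the linear rate. The first line of Table~\ref{tab} is a variant of
these results, included for comparison. It also covers shrinkage of entire
eigenspaces of the kind used for densities in \cite{KN26}. The last line is
attained up to logarithms by needlet thresholding \cite{BKMP09,Mon11}. Rules
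acting on single wavelet coefficients were studied by Cai \cite{Cai08}; there
the restriction costs a logarithm, and only when the smoothness is unknown. To
our knowledge the two middle lines are new, both as lower and as upper bounds.

These two lower bounds come from Sogge's eigenfunction estimate \cite{Sog86}.
To attain the coefficientwise bound we need a basis of each eigenspace in
which every zonal harmonic is as sparse as that estimate permits. This is
related to a question of Sogge and Zelditch \cite{SZ10} on orthonormal
eigenfunctions with maximal growth of their Lebesgue norms. Families of
positive density on $\mathbb S^2$ were found by Han \cite{Han16} and, as
reported there, by Bourgain, and complete bases are the subject of
\cite{Han26}. Large norms of the individual basis elements do not give the
pointwise $\ell^1$ bound required here, and we obtain it by a direct
construction in every dimension.

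\paragraph{Plan of the paper.}
Section~\ref{sec:preli} fixes the harmonic notation and the two observation
models. Section~\ref{sec:main} states the exact rates and their consequences
for posterior contraction, and constructs the optimal isotropic prior.
Section~\ref{sec:basis} concerns the choice of the harmonic basis. The proofs
are collected in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:preli}

This section records the facts from harmonic analysis that we use and
specifies the data. We write $a\lesssim b$ if $a\le Cb$, and $a\simeq b$ if
$a\lesssim b\lesssim a$. Constants may depend on the dimension, the noise
level, the parameters of the Besov ball and fixed tuning constants. Statements
involving the sample size $n$ are made for all sufficiently large $n$.

\subsection{Harmonic Analysis on the Sphere}

\paragraph{Multipoles.}
Let $d\ge2$. Norms $\|\cdot\|_p$ refer to the uniform probability measure
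$\mu$ on $\Sd$, and $\|\cdot\|=\|\cdot\|_2$. Let $\cE_\ell$ be the space of
real spherical harmonics of degree $\ell$. It has dimension
$M_\ell\simeq(1+\ell)^{d-1}$, and its reproducing kernel $K_\ell$ satisfies
$K_\ell(x,x)=M_\ell$. The orthogonal projection onto a subspace $V$ is $P_V$,
and $P_\ell=P_{\cE_\ell}$. Sogge's estimate \cite{Sog86} states that
\begin{equation}\label{eq:sogge}
\|Y\|_r^r\lesssim\ell\,\|Y\|^r,\qquad r=\frac{2(d+1)}{d-1},\qquad
Y\in\cE_\ell,\ \ell\ge1.
\end{equation}
The letter $r$ always denotes this exponent.

\paragraph{Besov balls.}
Fix a smooth $b:[0,\infty)\to[0,1]$, supported in $[1/2,2]$ and positive on
$[1,3/2]$, with $\sum_{j\ge0}b^2(2^{-j}t)=1$ for $t\ge1$. Let
$A_j=\sum_\ell b(2^{-j}\ell)P_\ell$, and let $\Phi_j$ be its kernel. For
$1\le p<2$, $1\le q\le\infty$ and $R>0$, set
\[
\|f\|_{B^s_{p,q}}=|P_0f|+\bigl\|(2^{js}\|A_jf\|_p)_{j\ge0}\bigr\|_{\ell^q},
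\qquad \cB=\{f:\|f\|_{B^s_{p,q}}\le R\}.
\]
Throughout,
\[
\tau=\frac1p-\frac12,\qquad s'=s-d\tau>0.
\]

\paragraph{Needlets.}
We use the following results of \cite{NPW06a,NPW06b}. First,
$\|\Phi_j(x,\cdot)\|_1\lesssim1$. In particular the $A_j$ are uniformly
bounded on $L^p$, and interpolation with
$\|\Phi_j(x,\cdot)\|\simeq2^{jd/2}$ gives
\begin{equation}\label{eq:kernel}
\|\Phi_j(x,\cdot)\|_p\lesssim2^{-jd\tau}\|\Phi_j(x,\cdot)\|.
\end{equation}
Second, there are $O(2^{jd})$ nodes $\eta_{j,k}\in\Sd$ at level $j$, and
positive multiples $\psi_{j,k}$ of $\Phi_j(\eta_{j,k},\cdot)$, which form a
Parseval frame for the functions of mean zero. The coefficients
$\beta_{j,k}=\langle f,\psi_{j,k}\rangle$ satisfy
\begin{equation}\label{eq:needlet}
\|A_jf\|=\|\beta_{j,\cdot}\|_{\ell^2}\le\|\beta_{j,\cdot}\|_{\ell^p}
\lesssim2^{jd\tau}\|A_jf\|_p.
\end{equation}
Consequently
\begin{equation}\label{eq:tail}
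\sum_{\ell\ge L}\|P_\ell f\|^2\lesssim L^{-2s'},\qquad f\in\cB,\ L\ge1.
\end{equation}
Finally, $\cB$ is bounded in $L^\infty$ when $s>d/p$.

\subsection{Observation Models}

\paragraph{Empirical multipoles.}
The noise level $\sigma>0$ is known. In the \emph{sequence model} we observe
\[
Z_\ell=P_\ell f+\frac{\sigma}{\sqrt n}\,\xi_\ell,\qquad\ell\ge0,
\]
where the $\xi_\ell$ are independent standard Gaussian vectors in $\cE_\ell$.
In the \emph{regression model} we observe $y_i=f(x_i)+\varepsilon_i$,
$1\le i\le n$, where the $x_i\sim\mu$ and
$\varepsilon_i\sim\mathcal N(0,\sigma^2)$ are all independent, and we put
\[
Z_\ell=\frac1n\sum_{i=1}^ny_iK_\ell(x_i,\cdot).
\]
The coordinates of $Z_\ell$ are the empirical harmonic coefficients of
\cite{Dur26}.

The two models are identified in \cite{Dur26}, but they are different. For a
unit vector $Y\in\cE_\ell$, the variable $\langle Z_\ell,Y\rangle$ in the
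regression model has mean $\langle f,Y\rangle$ and variance
\begin{equation}\label{eq:variance}
\frac1n\Bigl(\sigma^2+\int f^2Y^2\,d\mu-\langle f,Y\rangle^2\Bigr).
\end{equation}
Asymptotic equivalence over Sobolev balls of smoothness above $d/2$
\cite{Kro25} does not transfer results about a restricted class of procedures.
We therefore prove our results in each model directly.

\paragraph{Spectral posterior.}
As in \cite{Dur26}, priors are supported on finitely many multipoles. Both the
prior and its truncation level may depend on $n$ in any way. The
\emph{spectral posterior} is
\begin{equation}\label{eq:posterior}
\Pi(df\mid Z)\propto\exp\Bigl\{\frac{n}{\sigma^2}\sum_\ell
\Bigl(\langle Z_\ell,P_\ell f\rangle-\tfrac12\|P_\ell f\|^2\Bigr)\Bigr\}\Pi(df).
\end{equation}
In the sequence model this is the Bayes posterior. In the regression model it
is the diagonal posterior studied in \cite{Dur26}; we make no claim about the
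posterior formed from the full regression likelihood.

\section{Diagonal Procedures on Besov Balls}\label{sec:main}

For a centered isotropic Gaussian prior with angular power spectrum
$\{C_\ell\}$, the mean of \eqref{eq:posterior} is
\begin{equation}\label{eq:mean}
\sum_\ell\frac{nC_\ell}{nC_\ell+\sigma^2}\,Z_\ell.
\end{equation}
This estimator is diagonal in three different senses. We retain each of them
in turn and find the best rate compatible with it.

\subsection{Three classes of procedures}

\begin{definition}[Diagonal rules]\label{def:rules}
Let $\hat f$ be a possibly randomized estimator.
\begin{enumerate}
\item[(i)] It is \emph{scalar} if $P_\ell\hat f\in\mathbb RZ_\ell$ for every
$\ell$. The multipliers may depend on all the data.
\item[(ii)] It is \emph{coefficientwise} if, for some deterministic
orthonormal bases $\{Y_{\ell,m}\}_m$ of the spaces $\cE_\ell$, each
$\langle\hat f,Y_{\ell,m}\rangle$ is a measurable function of
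$\langle Z_\ell,Y_{\ell,m}\rangle$ and of $U_{\ell,m}$.
\item[(iii)] It is \emph{multipolewise} if each $P_\ell\hat f$ is a measurable
function of $Z_\ell$ and of $U_\ell$.
\end{enumerate}
The auxiliary variables $U_{\ell,m}$ and $U_\ell$ are independent of each
other and of the data. The functions may vary with the indices, and in the
regression model they may also depend on the design. The functions and bases
may depend on $n$ and $\cB$. We denote the three classes by $\cD_d$,
$\cD_{(d+1)/2}$ and $\cD_1$, respectively.
\end{definition}

For $\kappa\in\{1,(d+1)/2,d\}$, we speak of the \emph{dense regime} if
$\kappa=d$ or $s>(d+\kappa)\tau$, and of the \emph{sparse regime} otherwise.
Define
\begin{equation}\label{eq:rate}
\rho_n^2(\kappa)=
\begin{cases}
n^{-\frac{2(s-\kappa\tau)}{2(s-\kappa\tau)+d}},
&\text{dense regime, }\kappa>1,\\[4pt]
n^{-\frac{2(s-\tau)}{2(s-\tau)+d}}(\log n)^{\frac{2d\tau}{2(s-\tau)+d}},
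&\text{dense regime, }\kappa=1,\\[4pt]
\bigl(n^{-1}\log n\bigr)^{\frac{2s'}{2s'+\kappa}},
&\text{sparse regime}.
\end{cases}
\end{equation}
The power of $n$ is $-e(\kappa)$, with $e$ as in \eqref{eq:exponent}.

\begin{condition}[Range of parameters]\label{cond}
We have $d\ge2$, $1\le p<2$ and $1\le q\le\infty$. In the sequence model
$s>d\tau$, and in the regression model $s>d/p$. If $\kappa<d$ and
$s=(d+\kappa)\tau$, then $q\le p$.
\end{condition}

The restriction on $q$ is used only for upper bounds. Since
$(d+\kappa)\tau\le d/p$, the regression model is always in the dense regime.

\subsection{Exact rates and posterior contraction}

\begin{theorem}[Exact rates for diagonal rules]\label{thm:main}
Let $\kappa\in\{1,(d+1)/2,d\}$ and assume Condition~\ref{cond}. In both
models,
\[
\inf_{\hat f\in\cD_\kappa}\sup_{f\in\cB}\E_f\|\hat f-f\|^2
\simeq\rho_n^2(\kappa).
\]
Moreover, there is $c>0$ such that
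\begin{equation}\label{eq:lower}
\inf_{\hat f\in\cD_\kappa}\sup_{f\in\cB}
\PP_f\bigl(\|\hat f-f\|\ge c\rho_n(\kappa)\bigr)\ge c.
\end{equation}
\end{theorem}

Because \eqref{eq:lower} allows randomization, it constrains the whole
posterior distribution.

\begin{corollary}[Limits on posterior contraction]\label{cor:posterior}
Assume Condition~\ref{cond}. There is $c>0$, independent of the prior, such
that the spectral posterior satisfies
\[
\sup_{f_0\in\cB}\E_{f_0}
\Pi\bigl(f:\|f-f_0\|\ge c\rho_n(\kappa)\mid Z\bigr)\ge c
\]
in each of the following cases.
\begin{enumerate}
\item[(i)] $\kappa=d$, and the prior is centered, isotropic and Gaussian given
its angular power spectrum. The spectrum may be fixed, drawn from a
hyperprior, or estimated from the data and plugged in.
\item[(ii)] $\kappa=(d+1)/2$, and the prior has independent coefficients in
some orthonormal basis of spherical harmonics.
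\item[(iii)] $\kappa=1$, and the prior has independent multipoles.
\end{enumerate}
\end{corollary}

\begin{remark}[Whittle-type adaptation]
Hierarchical and Whittle-type choices of the prior smoothness are proposed in
\cite{Dur26} as extensions. Part (i) shows that over $\cB$ they cannot improve
on the Sobolev rate for smoothness $s'$, even if every $C_\ell$ is selected
separately.
\end{remark}

\begin{remark}[Interpretation of $\kappa$]
A spike of width $1/L$ spreads its energy over about $L$ multipoles. A
multipolewise rule has to find it again in each of them, so the noise variance
is in effect multiplied by $L$. Within one multipole, \eqref{eq:sogge} forces
a spike at a typical location to spread over at least of order $L^{(d-1)/2}$
coefficients of any basis, which raises the factor to $L^{(d+1)/2}$. A scalar
rule pays for all $L^d$ coefficients. The least favorable functions consist of
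about $L^{d-\kappa}$ spikes in the dense regime, up to a logarithm, and of one
spike in the sparse regime.
\end{remark}

\subsection{An optimal isotropic prior}

We now construct a prior attaining the bound in
Corollary~\ref{cor:posterior}(iii). Each multipole is either fully Gaussian or
a combination of a few zonal harmonics, in the spirit of the sparse isotropic
fields of \cite{GM26}. The weights follow the complexity penalties of
\cite{BM01,LB06}.

\paragraph{Construction.}
Let $N_n=n$ in the sequence model and $N_n=\lfloor n^{1/d}\rfloor$ in the
regression model. For $1\le\ell\le N_n$, let $\mathcal X_\ell$ be the set of
nodes $\eta_{j,k}$ of the at most two levels with $b(2^{-j}\ell)\ne0$. A
\emph{model} $S$ is a subset of $\mathcal X_\ell$ or the extra symbol $*$.
Define
\[
\begin{aligned}
V_S&=\operatorname{span}\{K_\ell(\eta,\cdot):\eta\in S\},
&\Delta_S&=(d+3)|S|\log n,\qquad S\subset\mathcal X_\ell,\\
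V_*&=\cE_\ell,&\Delta_*&=M_\ell+2\log n.
\end{aligned}
\]
Fix $\gamma>0$. Independently for each $\ell$, draw $S$ with probability
proportional to
\[
e^{-(1+\gamma/2)\Delta_S}\,(1+n/\sigma^2)^{\dim V_S/2},
\]
draw a uniform rotation $g\in\mathrm{SO}(d+1)$, and let $P_\ell f$ be standard
Gaussian on the rotated space $gV_S$. Let $P_0f$ be an independent standard
normal constant, and set $P_\ell f=0$ for $\ell>N_n$. The multipoles are
independent and each has a rotation-invariant law, so the prior is isotropic.

\begin{theorem}[Contraction with independent multipoles]\label{thm:prior}
Assume Condition~\ref{cond} with $\kappa=1$. If $\gamma$ is large enough, the
spectral posterior for this prior satisfies, in both models,
\[
\sup_{f_0\in\cB}\E_{f_0}\int\|f-f_0\|^2\,\Pi(df\mid Z)\lesssim\rho_n^2(1).
\]
The required size of $\gamma$ depends only on $d$ in the sequence model. In
the regression model it also depends on $\sup_{f\in\cB}\|f\|_\infty/\sigma$.
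\end{theorem}

\begin{remark}[Adaptation]
In the sequence model the prior does not involve $s$, $p$, $q$ or $R$. Thus
the optimal multipolewise rate, including its logarithmic factor, is attained
adaptively. The posterior involves a sum over subsets, and we do not address
its computation.
\end{remark}

\section{The Choice of Harmonic Basis}\label{sec:basis}

The estimator \eqref{eq:mean} does not depend on the basis chosen in each
eigenspace. For a nonlinear coefficientwise rule the choice matters. Within
the multipole $\ell$, a spike at $x$ has coefficients proportional to
$(Y_{\ell,m}(x))_m$. The $\ell^2$ norm of this vector is always
$M_\ell^{1/2}$, and we would like its $\ell^1$ norm to be small for every $x$.
The Cauchy--Schwarz inequality only gives the bound
$M_\ell\simeq\ell^{d-1}$.

\begin{theorem}[Bases in which all zonal harmonics are sparse]\label{thm:basis}
For every $d\ge2$ and $\ell\ge1$, there is a real orthonormal basis of
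$\cE_\ell$ such that
\[
\sup_{x\in\Sd}\sum_{m=1}^{M_\ell}|Y_{\ell,m}(x)|\le C_d\,\ell^{3(d-1)/4}.
\]
Conversely, every orthonormal basis of $\cE_\ell$ satisfies
$\sum_m\|Y_{\ell,m}\|_1\ge c_d\,\ell^{3(d-1)/4}$, with $c_d>0$.
\end{theorem}

The converse is a consequence of the known $L^1$ lower bound for
eigenfunctions \cite{SZ11}. On $\mathbb S^2$ the basis is obtained by applying
a local cosine transform \cite{CM91,Mal90}, with windows of length about
$\sqrt\ell$, to the order index of the usual real harmonics. On $\Sd$ we use
the $(d-1)$-th exterior power of that transform. The control of such
coefficients by local Wiener algebra norms is an idea from time--frequency
analysis \cite{FGW92}.

\begin{corollary}[Optimal coefficientwise thresholding]\label{cor:threshold}
Assume Condition~\ref{cond} with $\kappa=(d+1)/2$. In both models, soft
thresholding in the bases of Theorem~\ref{thm:basis}, with degree-dependent
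thresholds chosen using $\cB$, has risk $O(\rho_n^2(\kappa))$ uniformly over
$\cB$.
\end{corollary}

\section{Proofs}\label{sec:proofs}

We begin with the calibration of scales and two lemmas. In the dense regime
let $\Lambda=\log n$ if $\kappa=1$ and $\Lambda=1$ otherwise, and put
\[
L_*=(n\Lambda^{2\tau})^{1/(2s-2\kappa\tau+d)},\qquad
k_*=L_*^{d-\kappa}/\Lambda,\qquad J=\lfloor\log_2L_*\rfloor.
\]
In the sparse regime put
\[
\Lambda=\log n,\qquad L_*=(n/\log n)^{1/(2s'+\kappa)},\qquad k_*=1,\qquad J=0.
\]
Write $\rho_n=\rho_n(\kappa)$ and $a_*^2=L_*^\kappa\Lambda/n$. Substitution
gives, in both regimes,
\begin{equation}\label{eq:calib}
k_*a_*^2=\rho_n^2,\qquad k_*a_*^pL_*^{ps'}=1,\qquad\log L_*\simeq\log n.
\end{equation}
In the dense regime we also have $L_*^d=n\rho_n^2=o(n)$.

In the regression model let
\[
G_\ell=\frac1n\sum_iK_\ell(x_i,\cdot)\otimes K_\ell(x_i,\cdot),\qquad
\Omega_\ell=\{\tfrac12I\preceq G_\ell\preceq2I\}.
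\]
The operator $G_\ell$ on $\cE_\ell$ has mean $I$ and trace $M_\ell$, and its
independent positive summands have norm $M_\ell/n$. For $\ell\le N_n$ we have
$M_\ell\lesssim n^{1-1/d}$, so the matrix Chernoff inequality
\cite[Theorem~1.1]{Tro12} gives
\begin{equation}\label{eq:gram}
\PP(\Omega_\ell^c)\le2M_\ell e^{-cn/M_\ell}\le n^{-3}.
\end{equation}

\begin{lemma}[Gaussian domination of the noise]\label{lem:noise}
Let $f\in\cB$, $\ell\le N_n$ and
$\zeta_\ell=\sqrt n(Z_\ell-P_\ell f)/\sigma$. Let $H$ be a convex function on
$\cE_\ell$ with $0\le H(z)\le\|z\|^2$. In the regression model with $s>d/p$,
\[
\E H(\zeta_\ell)\le\E H(v\xi_\ell)+Cn^{-2},
\]
where $v\ge1$ depends only on $\sup_\cB\|f\|_\infty/\sigma$. In the sequence
model this holds with $v=1$ and $C=0$.
\end{lemma}

\begin{proof}
Only the regression model needs proof. Write
$\zeta_\ell=\zeta'+\zeta''$, where
$\zeta''=(\sigma\sqrt n)^{-1}\sum_i\varepsilon_iK_\ell(x_i,\cdot)$. By
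convexity, $2\E H(\zeta_\ell)\le\E H(2\zeta')+\E H(2\zeta'')$. The vector
$\zeta'$ is a centered sum of independent terms. Symmetrization, followed by
Jensen's inequality to replace the random signs by standard normal variables
$g_i$, gives
\[
\E H(2\zeta')\le\E H\Bigl(\frac{4\sqrt{\pi/2}}{\sigma\sqrt n}
\sum_ig_if(x_i)K_\ell(x_i,\cdot)\Bigr).
\]
Given the design, this last vector and $2\zeta''$ are centered Gaussian with
covariance at most $(v^2/2)G_\ell$, for a suitable $v$. On $\Omega_\ell$,
adding independent Gaussian noise and using Jensen's inequality bounds both
conditional expectations by $\E H(v\xi_\ell)$. Off $\Omega_\ell$ they are at
most $v^2M_\ell\lesssim n$, and \eqref{eq:gram} applies.
\end{proof}

\begin{lemma}[Summation over scales]\label{lem:sum}
Assume Condition~\ref{cond} with $\kappa<d$, and let $c_j\ge0$ satisfy
$\|(c_j)\|_{\ell^q}\lesssim1$. Suppose that
$0\le\Lambda_j\lesssim\Lambda(1+j-J)$ in the dense regime and
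$0\le\Lambda_j\lesssim\Lambda$ in the sparse regime. Then
\[
\sum_{j\ge J}\min\Bigl\{c_j^p\Bigl(\frac{2^{j\kappa}\Lambda_j}{n}\Bigr)^{p\tau}
2^{-jps'},\ 2^{-2js'}\Bigr\}
+\frac{2^{Jd}+2^J\log n}{n}+N_n^{-2s'}\lesssim\rho_n^2.
\]
\end{lemma}

\begin{proof}
Since $2p\tau=2-p$, \eqref{eq:calib} shows that the first entry of the minimum
equals
\[
\rho_n^2\,c_j^p\,(\Lambda_j/\Lambda)^{p\tau}\,(2^j/L_*)^{p(\kappa\tau-s')}.
\]
In the dense regime $s'>\kappa\tau$, and the sum over $j\ge J$ is
$O(\rho_n^2)$. In the sparse regime use the first entry for $2^j\le L_*$. The
resulting sum is geometric if $s'<\kappa\tau$, and is bounded by
$C\rho_n^2\sum_jc_j^p\lesssim\rho_n^2$ if $s'=\kappa\tau$ and $q\le p$. For
$2^j>L_*$ the second entries sum to $O(L_*^{-2s'})=O(\rho_n^2)$.

The middle term is $O(\rho_n^2)$ by the choice of $J$, because $d\ge2$. In the
sequence model the last term is $n^{-2s'}$, and
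$e(\kappa)\le2s'/(2s'+\kappa)\le2s'$. In the regression model it is $O(1/n)$,
because $s'>d/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first prove \eqref{eq:lower}, which implies the lower bound on the risk. A
small $\delta>0$ is fixed at the end of each case. Until then, constants do
not depend on $\delta$. They never depend on the rule.

\step{Step 1: A random superposition of spikes.}
Let $L=2^j$ satisfy $L\le L_*<2L$, and put $k=\lceil k_*\rceil$ and
$a^2=\delta a_*^2$. Let $\phi_x=\Phi_j(x,\cdot)/\|\Phi_j(x,\cdot)\|$, where the
denominator does not depend on $x$. With independent uniform points $u_i$ and
independent symmetric signs $\epsilon_i$, define
\[
F=a\sum_{i=1}^k\epsilon_i\phi_{u_i}.
\]
Then $\E F(x)^2=ka^2\simeq\delta\rho_n^2$ for every $x$. Since $p\le2$, we
have $\E|\sum_i\epsilon_it_i|^p\le\sum_i|t_i|^p$ for real $t_i$, so
\eqref{eq:kernel} gives $\E\|F\|_p^p\lesssim ka^pL^{-dp\tau}$. Moreover
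$P_0F=0$, and $A_{j'}F=0$ unless $|j'-j|\le1$. By \eqref{eq:calib},
\begin{equation}\label{eq:inball}
\PP(F\notin\cB)\le R^{-p}\,\E\|F\|_{B^s_{p,q}}^p
\lesssim ka^pL^{ps'}\lesssim\delta^{p/2}.
\end{equation}
If $k=1$ the norm of $F$ is deterministic, so $F\in\cB$ always when $\delta$
is small.

Let $\mathcal L$ be the set of integers in $[L,3L/2]$. For
$\ell\in\mathcal L$ write $e_x=K_\ell(x,\cdot)/\sqrt{M_\ell}$, a unit vector
of $\cE_\ell$. Then
\begin{equation}\label{eq:multipole}
P_\ell F=a_\ell w_\ell,\qquad w_\ell=\sum_{i=1}^k\epsilon_ie_{u_i},\qquad
a_\ell>0,\quad a_\ell^2\simeq a^2/L.
\end{equation}
In particular $\E\langle F,Y\rangle^2=ka_\ell^2/M_\ell\simeq ka^2L^{-d}$ for
every unit vector $Y\in\cE_\ell$.

\step{Step 2: The information in one subspace.}
Let $\ell\in\mathcal L$ and let $V$ be a nonzero subspace of $\cE_\ell$. Let
$Q_f^V$ be the law of $P_VZ_\ell$ under $f$, jointly with the design in the
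regression model. We claim that
\begin{equation}\label{eq:KL}
\E\,\KL(Q_F^V,Q_0^V)\lesssim nka^2L^{-d}\dim V.
\end{equation}
In the sequence model the divergence is $n\|P_VF\|^2/(2\sigma^2)$, and
Step~1 applies.

In the regression model, condition on the design. Let $P'$ be the orthogonal
projection of $\mathbb R^n$ onto $\{(Y(x_i))_i:Y\in V\}$. The vector
$P_VZ_\ell$ is a function of $P'\bm y$, so the conditional divergence is at
most $|P'\bm f|^2/(2\sigma^2)$, where $\bm f=(f(x_i))_i$. If $\{Y_m\}$ is an
orthonormal basis of $V$, then on $\Omega_\ell$
\[
|P'\bm f|^2\le2n\sum_m\Bigl(\frac1n\sum_if(x_i)Y_m(x_i)\Bigr)^2.
\]
The mean of the right side over the design is at most
$2n\|P_Vf\|^2+2\sum_m\int f^2Y_m^2\,d\mu$. Averaging over $f=F$ bounds this by
$C(nL^{-d}+1)ka^2\dim V$. Off $\Omega_\ell$ we use
$|P'\bm f|^2\le\sum_if(x_i)^2$, whose average contribution is
$nka^2\PP(\Omega_\ell^c)$. Since $L^d=o(n)$, \eqref{eq:gram} applies and
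\eqref{eq:KL} follows.

Below, $\PP$ denotes the law under which $F$ is drawn as above and the data
are generated from $F$. Under $\QQ$, the data are generated from the zero
function, independently of $F$. Consider the pair formed by $F$ and any
component of the estimator that uses only $P_VZ_\ell$, the design and
auxiliary randomness. By data processing, the divergence between its laws
under $\PP$ and $\QQ$ is bounded by the left side of \eqref{eq:KL}.

\step{Step 3: A small-ball bound for one multipole.}
Let $\kappa=1$ and $\ell\in\mathcal L$. In both regimes
$k\log L\lesssim M_\ell$. Choose a constant $c_0\in(0,1/2]$ such that
$\lambda=c_0\log L$ satisfies $k\lambda\le M_\ell/8$. For fixed $x$ and
uniform $u$, the variable $X=\langle e_u,e_x\rangle=e_x(u)/\sqrt{M_\ell}$ has
a law independent of $x$, and by \eqref{eq:sogge}
\[
|X|\le1,\qquad\E X^2=M_\ell^{-1},\qquad
\E|X|^r\lesssim LM_\ell^{-r/2}\lesssim L^{-d}.
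\]
The inequality $\cosh t\le1+t^2+|t|^re^{|t|}$ and the bound
$k\lesssim L^{d-1}$ give
\[
k\bigl(\E\cosh(\lambda X)-1\bigr)\le\lambda/8+Ck\lambda^rL^{1/2-d}
\le\lambda/8+1.
\]
Define $\Psi(w)=\int\cosh(\lambda\langle w,e_x\rangle)\,d\mu(x)$ and
\[
\mathcal T=\{w\in\cE_\ell:\|w\|^2\ge3k/4,\ \Psi(w)\le e^{\lambda/4}\}.
\]
We have $\E\Psi(w_\ell)=(\E\cosh(\lambda X))^k\le e^{\lambda/8+1}$. Also
$\|w_\ell\|^2$ has mean $k$ and variance $2k(k-1)/M_\ell$. Hence
\[
\PP(w_\ell\notin\mathcal T)\le32/M_\ell+e^{1-\lambda/8}=o(1).
\]

Suppose that a ball $\{w:\|w-h\|^2\le k/8\}$ contains a point
$w^\circ\in\mathcal T$. Every $w\in\mathcal T$ in that ball satisfies
$\|w-w^\circ\|^2\le k/2$, hence $\langle w,w^\circ\rangle\ge k/2$. Since
$\E e^{\lambda\langle w_\ell,w^\circ\rangle}=\Psi(w^\circ)^k$, Markov's
inequality yields
\begin{equation}\label{eq:smallball}
\sup_{h\in\cE_\ell}\PP\bigl(w_\ell\in\mathcal T,\ \|w_\ell-h\|^2\le k/8\bigr)
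\le e^{-\lambda k/4}.
\end{equation}

\step{Step 4: Multipolewise rules.}
Let $\hat f\in\cD_1$ and
\[
E_\ell=\{w_\ell\in\mathcal T,\ \|P_\ell\hat f-P_\ell F\|^2\le ka_\ell^2/8\}.
\]
Under $\QQ$ the estimator is independent of $F$, so
$\QQ(E_\ell)\le e^{-\lambda k/4}$ by \eqref{eq:smallball}. With $V=\cE_\ell$,
the bound \eqref{eq:KL} is $O(\delta k\log n)$. The inequality
$\PP(E)\log(1/\QQ(E))\le\KL+\log2$ therefore gives
\[
\PP(E_\ell)\le\frac{C\delta k\log n+\log2}{\lambda k/4}\le C\delta+o(1).
\]
For small $\delta$, each $\ell\in\mathcal L$ thus has squared error above
$ka_\ell^2/8$ with probability at least $4/5$. By Markov's inequality, with
probability at least $3/5$ this happens for at least half of
$\mathcal L$. In that case
$\|\hat f-F\|^2\gtrsim ka^2\simeq\delta\rho_n^2$. Taking $\delta$ so small
that \eqref{eq:inball} is below $1/10$ proves \eqref{eq:lower}.

\step{Step 5: Coefficientwise rules in the dense regime.}
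Let $\kappa=(d+1)/2$, so that $k\simeq L^{(d-1)/2}$ and
$k^{r/2-1}\simeq L$. Fix a basis element $Y=Y_{\ell,m}$ with
$\ell\in\mathcal L$, and put $S=\sum_i\epsilon_iY(u_i)$. Then
$\langle F,Y\rangle=a_\ell S/\sqrt{M_\ell}$ and $\E S^2=k$. Rosenthal's
inequality and \eqref{eq:sogge} give
\[
\E|S|^r\lesssim k^{r/2}+k\|Y\|_r^r\lesssim k^{r/2}.
\]
By H\"older's inequality,
$k/2\le(\E|S|^r)^{2/r}\,\PP(S^2\ge k/2)^{1-2/r}$. Hence
$\PP(S^2\ge k/2)\ge c_1$ for a constant $c_1>0$.

Consider the event $\{S^2\ge k/2,\ S\langle\hat f,Y\rangle\le0\}$. Since $S$
is symmetric, its $\QQ$-probability is at least $c_1/2$. With
$V=\mathbb RY$, the bound \eqref{eq:KL} is $O(\delta)$. By Pinsker's
inequality, its $\PP$-probability is at least $c_1/4$ for small $\delta$. On
this event $\langle\hat f-F,Y\rangle^2\gtrsim ka^2L^{-d}$.

There are $\simeq L^d$ such basis elements. With probability at least
$c_1/8$, the event occurs for a proportion at least $c_1/8$ of them, and then
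$\|\hat f-F\|^2\gtrsim ka^2$. Taking $\delta$ so small that \eqref{eq:inball}
is below $c_1/16$ proves \eqref{eq:lower}.

\step{Step 6: Coefficientwise rules in the sparse regime.}
Here $k=1$ and we are in the sequence model. For $Y$ as in Step~5, put
$\vartheta=\sqrt n\langle F,Y\rangle/\sigma$. The corresponding normalized
observation is $\mathcal N(\vartheta,1)$, and
\[
\vartheta=\varsigma_\ell\,\epsilon_1Y(u_1),\qquad
\varsigma_\ell^2\simeq na^2L^{-d}\simeq\delta L^{-(d-1)/2}\log n.
\]
Let $\mathcal A=\{Y(u_1)^2\le C_1L^{(d-1)/2}\}$. By \eqref{eq:sogge},
$\E[Y(u_1)^2\one_{\mathcal A^c}]\lesssim C_1^{1-r/2}$. Fix $C_1$ so that this
expectation is at most $1/2$. Then
$\E[\vartheta^2\one_{\mathcal A}]\ge\varsigma_\ell^2/2$, and on $\mathcal A$
we have $\vartheta^2\le T^2:=C\delta\log n$.

Let $\varphi$ be the standard normal density. Minimizing a quadratic for each
value of the observation shows that every estimator $\hat\vartheta$ based on
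it, randomized or not, satisfies
\[
\E[(\hat\vartheta-\vartheta)^2\one_{\mathcal A}]
\ge\E[\vartheta^2\one_{\mathcal A}]
-\int\frac{\bigl(\E[\vartheta\one_{\mathcal A}\varphi(z-\vartheta)]\bigr)^2}
{\E[\one_{\mathcal A}\varphi(z-\vartheta)]}\,dz.
\]
By symmetry of $\epsilon_1$, the denominator equals
\[
\varphi(z)\,\E[\one_{\mathcal A}e^{-\vartheta^2/2}\cosh(\vartheta z)]
\ge\varphi(z)\bigl(\PP(\mathcal A)-\varsigma_\ell^2/2\bigr)\ge\varphi(z)/2.
\]
With an independent copy $(\vartheta',\mathcal A')$, the integral is therefore
at most
\[
2\,\E[\vartheta\vartheta'\sinh(\vartheta\vartheta')
\one_{\mathcal A}\one_{\mathcal A'}]\le2\varsigma_\ell^4e^{T^2}.
\]
For small $\delta$ this is $o(\varsigma_\ell^2)$, because
$\log L\simeq\log n$. Hence
$\E[(\hat\vartheta-\vartheta)^2\one_{\mathcal A}]\ge\varsigma_\ell^2/4$.

Apply this to $\sqrt n\langle\hat f,Y\rangle/\sigma$ clipped to $[-T,T]$, and
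let $W$ be the sum of $(\hat\vartheta-\vartheta)^2\one_{\mathcal A}$ over all
basis elements with $\ell\in\mathcal L$. Clipping reduces the error on
$\mathcal A$, so $W\le n\|\hat f-F\|^2/\sigma^2$. Also $\E W\gtrsim na^2$.
Some realization $f\in\cB$ of $F$ thus has
$\E_fW\gtrsim na^2\simeq\delta L^\kappa\log n$. Under $\PP_f$, the variable
$W$ is a sum of independent terms in $[0,4T^2]$. Its variance is at most
$4T^2\E_fW=o((\E_fW)^2)$, and Chebyshev's inequality proves \eqref{eq:lower}.

\step{Step 7: Scalar rules.}
Let $\kappa=d$, so that $k=1$, and fix $f=a\phi_x\in\cB$. For
$\ell\in\mathcal L$,
\[
\dist^2(P_\ell f,\mathbb RZ_\ell)
=a_\ell^2\Bigl(1-\frac{\langle Z_\ell,e_x\rangle^2}{\|Z_\ell\|^2}\Bigr).
\]
In both models, using \eqref{eq:variance} for regression,
\[
\E_f\langle Z_\ell,e_x\rangle^2\le a_\ell^2+C/n\le(C\delta+o(1))M_\ell/n.
\]
In the sequence model, and in the regression model given a design in
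$\Omega_\ell$, the vector $Z_\ell$ is Gaussian with covariance at least
$\sigma^2I/(2n)$. By Anderson's inequality,
$\|Z_\ell\|^2\ge\sigma^2M_\ell/(4n)$ with probability $1-o(1)$. For small
$\delta$, the squared distance is thus at least $a_\ell^2/2$ with probability
at least $4/5$. Summing as in Step~4, we obtain $c>0$ with
\begin{equation}\label{eq:scalar}
\PP_f\Bigl(\sum_\ell\dist^2(P_\ell f,\mathbb RZ_\ell)\ge c^2\rho_n^2\Bigr)
\ge\frac35.
\end{equation}
This proves \eqref{eq:lower} for $\cD_d$.

\step{Step 8: Upper bounds.}
By \eqref{eq:tail} and \eqref{eq:variance}, the scalar rule
$\sum_{\ell\le L_*}Z_\ell$ has risk $O(L_*^d/n+L_*^{-2s'})$, which is
$O(\rho_n^2)$ when $\kappa=d$. The posterior mean in Theorem~\ref{thm:prior}
belongs to $\cD_1$, and its risk is bounded by that theorem and Jensen's
inequality. The remaining case is Corollary~\ref{cor:threshold}. The proofs of
these two results do not use the present theorem.
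\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:posterior}]
In cases (ii) and (iii), the measure \eqref{eq:posterior} is a product over
coefficients or over multipoles, and each factor depends only on the
corresponding observation. A draw from it is therefore a rule in $\cD_\kappa$,
and \eqref{eq:lower} is the assertion.

In case (i), the posterior is a mixture of Gaussian measures whose means have
the form \eqref{eq:mean}. Take for $f_0$ the function in \eqref{eq:scalar}. On
the event there, each such mean $h$ satisfies $\|h-f_0\|\ge c\rho_n$. The
corresponding Gaussian measure gives mass at least $1/2$ to
$\{f:\langle f-h,h-f_0\rangle\ge0\}$, and on this set
$\|f-f_0\|\ge c\rho_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
We show that for every $1\le\ell\le N_n$ and every model $T$,
\begin{equation}\label{eq:oracle}
\E_{f_0}\int\|P_\ell(f-f_0)\|^2\,\Pi(df\mid Z)
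\lesssim\dist^2(P_\ell f_0,V_T)+\frac{\Delta_T}{n}+\frac1{n^2}.
\end{equation}
The theorem then follows by a suitable choice of $T$ in each degree.

\step{Step 1: Form of the posterior.}
Multiply all functions by $\sqrt n/\sigma$. The observation becomes
$z=\theta+\zeta_\ell$, with $\theta=\sqrt nP_\ell f_0/\sigma$. We have
$\dim V_S\le\Delta_S$, and $\Delta_S\ge2\log n$ unless $S=\emptyset$. Since
$|\mathcal X_\ell|\le n^{d+1}$,
\[
1\le\sum_Se^{-\Delta_S}\le(1+n^{-d-3})^{n^{d+1}}+n^{-2}\le1+3n^{-2}.
\]
Let $\nu$ be the probability measure on pairs $(S,g)$ proportional to
$e^{-\Delta_S}\,dg$, where $dg$ is Haar probability measure. Write
$P=P_{gV_S}$ and $\omega=n/(n+\sigma^2)\in[1/2,1]$. By Gaussian conjugacy, the
posterior law $\hat\nu$ of $(S,g)$ is proportional to $e^{-\Gamma/2}\nu$,
where
\[
\Gamma(S,g)=\omega\|z-Pz\|^2+\gamma\Delta_S.
\]
Given $(S,g)$, the rescaled multipole has law $\mathcal N(\omega Pz,\omega P)$.
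Its mean squared distance from $\theta$ is at most
\begin{equation}\label{eq:conditional}
2\|Pz-\theta\|^2+2(1-\omega)^2\|\theta\|^2+\Delta_S
\le2\|Pz-\theta\|^2+\Delta_S+C/n.
\end{equation}

\step{Step 2: Discretizing the rotations.}
Let $\mathcal G$ be an $n^{-d-2}$-net of $\mathrm{SO}(d+1)$ with
$|\mathcal G|\le n^{C_d}$. Balls of this radius have Haar measure at least
$n^{-C_d}$. Since $\|\nabla Y\|\lesssim\ell\|Y\|$ on $\cE_\ell$ and
$\ell\le n$, moving $g$ by at most $n^{-d-2}$ changes $P$ by $O(n^{-d-1})$ in
operator norm. It therefore changes $\|z-Pz\|^2$ and $\|Pz-\theta\|^2$ by at
most $C\varrho$, where
\[
\varrho=n^{-d-1}(\|z\|^2+\|\theta\|^2)+n^{-2}.
\]
As $\E\|z\|^2+\|\theta\|^2\lesssim n+M_\ell\lesssim n^{d-1}$, we have
$\E\varrho\lesssim n^{-2}$.

\step{Step 3: The oracle inequality.}
The identity
$\int\Gamma\,d\hat\nu+2\KL(\hat\nu,\nu)=-2\log\int e^{-\Gamma/2}d\nu$ gives
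\[
\int\Gamma\,d\hat\nu\le\sup_B\Gamma+2\log(1/\nu(B))
\]
for every set $B$ of positive measure. Take for $B$ the product of $\{T\}$
with the ball of radius $n^{-d-2}$ around the identity, or with the whole
group if $T=\emptyset$. Put $u=P_{V_T}\theta$. Using
$\|z-P_{V_T}z\|\le\|z-u\|$ and dividing by $\omega$, we get
\begin{equation}\label{eq:gibbs}
\int\bigl(\|z-Pz\|^2-\|z-u\|^2+\gamma\Delta_S\bigr)d\hat\nu
\le C(\Delta_T+\varrho).
\end{equation}
Next, expanding squares gives
\[
\|Pz-\theta\|^2=\|u-\theta\|^2+\|z-Pz\|^2-\|z-u\|^2
+2\langle\zeta_\ell,Pz-u\rangle.
\]
The last term is at most
$4\|P_{gV_S+V_T}\zeta_\ell\|^2+\frac14\|Pz-u\|^2$, so
\begin{equation}\label{eq:basic}
\tfrac12\|Pz-\theta\|^2\le\tfrac32\|u-\theta\|^2+\|z-Pz\|^2-\|z-u\|^2
+4\|P_{gV_S+V_T}\zeta_\ell\|^2.
\end{equation}
Define the convex function
\[
H(\zeta)=\max_{S,\ g\in\mathcal G}
\bigl(\|P_{gV_S+V_T}\zeta\|^2-\gamma_0(\Delta_S+\Delta_T)\bigr)_+.
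\]
The terms with $S=T=\emptyset$ vanish. In all other terms
$\Delta_S+\Delta_T\ge2\log n$, and the projection has rank at most
$\Delta_S+\Delta_T$. A chi-squared variable satisfies
$\E(\chi^2_k-t)_+\le4\cdot2^{k/2}e^{-t/4}$. Bounding the maximum by the sum,
we find
\[
\E H(v\xi_\ell)\le4v^2|\mathcal G|\,n^{-2(\gamma_0/(4v^2)-2)}
\sum_Se^{-\Delta_S}\le n^{-2}
\]
once $\gamma_0$ is large in terms of $d$ and $v$. Lemma~\ref{lem:noise} gives
$\E H(\zeta_\ell)\lesssim n^{-2}$.

Take $\gamma\ge4\gamma_0+1$. Apply \eqref{eq:basic} at the point of
$\mathcal G$ nearest to $g$, use Step~2, and integrate with
\eqref{eq:gibbs}. The result is
\[
\int\bigl(\tfrac12\|Pz-\theta\|^2+\Delta_S\bigr)d\hat\nu
\lesssim\|u-\theta\|^2+\Delta_T+H(\zeta_\ell)+\varrho.
\]
Taking expectations, using \eqref{eq:conditional} and undoing the rescaling
proves \eqref{eq:oracle}.

\step{Step 4: Choice of the models.}
The degree zero contributes $O(1/n)$, as do the terms $n^{-2}$ in
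\eqref{eq:oracle} together. The degrees above $N_n$ contribute
$O(N_n^{-2s'})$. For $1\le\ell\le2^J$ take $T=*$, at a total cost of
$O((2^{Jd}+2^J\log n)/n)$.

For $2^J<\ell\le N_n$, only needlet levels $j\ge J$ contribute to
$P_\ell f_0$. Let $\beta_{j,k}$ be the needlet coefficients of $f_0$ and
$t_j^2=2^jn^{-1}\log n$. Take for $T$ the set of nodes $\eta_{j,k}$ with
$b(2^{-j}\ell)\ne0$ and $|\beta_{j,k}|>t_j$. Put
\[
h=\sum_{j\ge J}\ \sum_{k:\,|\beta_{j,k}|\le t_j}\beta_{j,k}\psi_{j,k}.
\]
Since $P_\ell\psi_{j,k}$ is a multiple of $K_\ell(\eta_{j,k},\cdot)$, we have
$P_\ell(f_0-h)\in V_T$. The squared distances in \eqref{eq:oracle} thus sum to
at most $\|h\|^2$. By the frame property, this is at most the sum of the
squared coefficients defining $h$. A retained node of level $j$ is used in at
most $2^{j+1}$ degrees. The total cost of these degrees is therefore at most a
constant times
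\[
\sum_{j\ge J}\sum_k\min(\beta_{j,k}^2,t_j^2)
\le\sum_{j\ge J}\min\bigl\{t_j^{2-p}\|\beta_{j,\cdot}\|_{\ell^p}^p,\
\|\beta_{j,\cdot}\|_{\ell^2}^2\bigr\}.
\]
Now apply \eqref{eq:needlet} and Lemma~\ref{lem:sum}, with $\kappa=1$,
$\Lambda_j=\log n$ and $c_j=2^{js}\|A_jf_0\|_p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basis}]
In this proof constants depend only on $d$. For a unit vector
$Y\in\cE_\ell$, H\"older's inequality gives $1\le\|Y\|_1^{r-2}\|Y\|_r^r$. By
\eqref{eq:sogge}, $\|Y\|_1\gtrsim\ell^{-(d-1)/4}$, which proves the converse.
For the construction we may assume that $\ell$ is large. We regard the values
of the usual harmonics at a point as a function of their indices, and estimate
this function in local Wiener norms.

\step{Step 1: Wiener norms.}
If $u(\bm m)=\int e^{\ii\bm m\cdot\bm t}\,d\nu(\bm t)$ on $\mathbb Z^N$ for a
complex measure $\nu$ on the torus, let $\|u\|_W$ be the total variation of
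$\nu$. For a finite set $E$, let $\|u\|_{W(E)}$ be the infimum of
$\|\tilde u\|_W$ over all $\tilde u$ equal to $u$ on $E$. These norms are
submultiplicative, characters have norm one, and
$\|u\circ\alpha\|_{W(E)}\le\|u\|_{W(\alpha(E))}$ for integer affine maps
$\alpha$.

Write $Du(m)=u(m+1)-u(m)$. For $u\in\ell^2(\mathbb Z)$ and $h\ge1$, splitting
the Fourier integral at $|t|=1/h$ and using Cauchy--Schwarz and Parseval gives
\begin{equation}\label{eq:carlson}
\|u\|_W\lesssim h^{-1/2}\|u\|_{\ell^2}+h^{1/2}\|Du\|_{\ell^2}.
\end{equation}
If $E$ is an interval of $O(h)$ integers, we can extend $u|_E$ linearly to
zero over $\lceil h\rceil$ points on each side. Then \eqref{eq:carlson} gives
\begin{equation}\label{eq:local}
\|u\|_{W(E)}\lesssim\max_E|u|+h\max_E|Du|.
\end{equation}
For integers $j\ge1$ let $\chi_j(m)=(1-|\sqrt{m+1}-j|)_+$ for $m\ge0$, and
$\chi_j(m)=0$ for $m<0$. Let $E_j$ be the support of $\chi_j$. Then
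$\sum_j\chi_j=1$ on the nonnegative integers, $|E_j|\le4j$, and
$m+1\simeq j^2$ on $E_j$. Since $|D\chi_j|\lesssim1/j$, \eqref{eq:carlson}
gives $\|\chi_j\|_W\lesssim1$.

\step{Step 2: Square roots of Poisson weights.}
For $\lambda>0$ let $g_\lambda(m)=(e^{-\lambda}\lambda^m/m!)^{1/2}$ for
$m\ge0$, and $g_\lambda(m)=0$ for $m<0$. Stirling's formula and the inequality
$m\log(m/\lambda)-m+\lambda\ge(\sqrt m-\sqrt\lambda)^2$ give
\[
g_\lambda(m)\lesssim(1+m)^{-1/4}e^{-(\sqrt m-\sqrt\lambda)^2/2},\qquad m\ge0.
\]
Since $Dg_\lambda(m)=g_\lambda(m)(\sqrt\lambda-\sqrt{m+1})/\sqrt{m+1}$, we
also have
\[
|Dg_\lambda(m)|\lesssim(1+m)^{-3/4}e^{-|\sqrt m-\sqrt\lambda|},\qquad m\ge0.
\]
Together with $Dg_\lambda(-1)=e^{-\lambda/2}$, this gives
$\|Dg_\lambda\|_{\ell^2}^2\lesssim(1+\lambda)^{-1}$, while
$\|g_\lambda\|_{\ell^2}=1$. By \eqref{eq:carlson} with $h=\sqrt{1+\lambda}$,
and by \eqref{eq:local} with $h=y$,
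\begin{equation}\label{eq:poisson}
\|g_\lambda\|_W\lesssim(1+\lambda)^{-1/4},\qquad
\|g_\lambda\|_{W(E)}\lesssim y^{-1/2}e^{-|y-\sqrt\lambda|}.
\end{equation}
The second bound holds whenever $y\ge1$ and $E$ is a set of nonnegative
integers on which $|\sqrt m-y|\lesssim1$.

\step{Step 3: An integral formula for the usual harmonics.}
In spherical coordinates $(\theta_d,\dots,\theta_2,\phi)$, the usual real
orthonormal basis of $\cE_\ell$ \cite[Section~1.5]{DX13} consists of the
functions
\begin{equation}\label{eq:GT}
c(m_1)\prod_{t=2}^dp_t(m_t,m_{t-1};\theta_t),\qquad
0\le m_1\le\dots\le m_{d-1}\le m_d=\ell.
\end{equation}
In the cosine family $c(0)=1$ and $c(m_1)=\sqrt2\cos m_1\phi$ for $m_1\ge1$.
In the sine family $c(m_1)=\sqrt2\sin m_1\phi$, and the zero functions with
$m_1=0$ are omitted. With $I_\beta=\int_0^\pi\sin^\beta\theta\,d\theta$, the
factor $p_t(m,k;\theta)$ is the positive multiple of
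$\sin^k\theta\,C_{m-k}^{\alpha}(\cos\theta)$, $\alpha=k+(t-1)/2$, for which
$\int_0^\pi p_t^2\sin^{t-1}\theta\,d\theta=I_{t-1}$. We set $p_t=0$ for $k>m$.

Let $\beta=2\alpha-1=2k+t-2$. The norm of the Gegenbauer polynomials and their
Laplace-type integral \cite[\S18.3 and (18.10.4)]{DLMF} read
\[
\int_0^\pi C_\nu^\alpha(\cos\theta)^2\sin^{2\alpha}\theta\,d\theta
=\frac{\alpha I_{\beta+1}}{\nu+\alpha}\,C_\nu^\alpha(1),\qquad
C_\nu^\alpha(1)=\binom{\nu+\beta}{\nu},
\]
\[
\frac{C_\nu^\alpha(\cos\theta)}{C_\nu^\alpha(1)}
=\frac1{I_\beta}\int_{-1}^1(\cos\theta+\ii z\sin\theta)^\nu
(1-z^2)^{(\beta-1)/2}\,dz.
\]
Since $\alpha I_\beta I_{\beta+1}=\pi$, they give, for $0\le k\le m$,
\begin{equation}\label{eq:laplace}
p_t(m,k;\theta)=H(m,k)\binom{m+k}{2k}^{1/2}
\int_{-1}^1A(z)^{m-k}B(z)^k(1-z^2)^{(t-3)/2}\,dz.
\end{equation}
Here $A(z)=\cos\theta+\ii z\sin\theta$, $B(z)=(1-z^2)\sin\theta$ and, in terms
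of rising factorials,
\[
H(m,k)^2=\frac{I_{t-1}\,(m+\frac{t-1}2)\,(m+k+1)_{t-2}}
{\pi\,I_{2k+t-2}\,(2k+1)_{t-2}}.
\]

By continuity it suffices to treat $0<\theta<\pi$. The integrand in
\eqref{eq:laplace} is holomorphic in the open unit disc, with at worst
integrable singularities at $\pm1$. We move the path to
\[
\mathcal C=\{z:|z|\le1,\ (1-|z|^2)\cos\theta=2\sin\theta\operatorname{Im}z\},
\]
which is a circular arc or a segment joining $-1$ to $1$. From
$|1-z^2|^2=(1-|z|^2)^2+4(\operatorname{Im}z)^2$ and the equation of
$\mathcal C$ we obtain
\[
|A(z)|=|z|,\qquad|B(z)|=1-|z|^2,\qquad z\in\mathcal C.
\]
The part of $\mathcal C$ in any disc of radius $\epsilon$ has length at most
$2\pi\epsilon$. Hence, uniformly in $\theta$,
\begin{equation}\label{eq:arc}
\int_{\mathcal C}|z|^{-1/2}|1-z^2|^{(t-3)/2}\,|dz|\lesssim1.
\end{equation}
Write $X=|z|^2$. Evaluating a Gamma integral gives
\begin{equation}\label{eq:mixture}
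\binom{m+k}{2k}^{1/2}|A(z)|^{m-k}|B(z)|^k
=\int_0^\infty g_{\lambda X}(m-k)\,g_{\lambda(1-X)}(2k)\,g_\lambda(m+k)\,d\lambda.
\end{equation}
The right side vanishes for $k>m$. Thus \eqref{eq:laplace}, with
\eqref{eq:mixture} inserted, is valid for all $m,k\ge0$. For fixed $z$, the
remaining phase $(A/|A|)^{m-k}(B/|B|)^k$ is a character of $\mathbb Z^2$, so it
does not affect Wiener norms.

\step{Step 4: Wiener norms of the usual harmonics.}
We claim that, uniformly in $\theta$ and $j\ge1$,
\begin{equation}\label{eq:factor}
\sum_{i\ge1}i^{\,t-2}\,\|p_t(\cdot,\cdot;\theta)\|_{W(E_j\times E_i)}
\lesssim j^{\,t-1}.
\end{equation}
Only $i\le j+1$ contribute, since otherwise $k>m$ on $E_j\times E_i$. Put
$y=\sqrt{i^2+j^2}\simeq j$. On $E_j\times E_i$ we have
$|\sqrt{2k}-\sqrt2\,i|\lesssim1$ and $|\sqrt{m+k}-y|\lesssim1$.

The function $H$ is a product of positive functions of $m$, of $m+k$ and of
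$k$. Each of them satisfies $|Du(\nu)|\lesssim u(\nu)/(1+\nu)$, because
$I_{\beta+2}/I_\beta=(\beta+1)/(\beta+2)$. Since
$I_\beta\simeq(1+\beta)^{-1/2}$, \eqref{eq:local} gives
\[
\|H\|_{W(E_j\times E_i)}\lesssim j^{\,t-1}\,i^{\,1/2-(t-2)}.
\]
In \eqref{eq:mixture}, apply the first bound of \eqref{eq:poisson} to the
first factor and the second bound to the other two. With $\lambda=u^2$, the
$W(E_j\times E_i)$ norm of \eqref{eq:mixture} is at most a constant times
\[
X^{-1/4}(iy)^{-1/2}\int_0^\infty u^{1/2}
e^{-|\sqrt2\,i-u\sqrt{1-X}|}\,e^{-|y-u|}\,du
\lesssim|z|^{-1/2}\,i^{-1/2}\,e^{-|\sqrt2\,i-y\sqrt{1-X}|/2}.
\]
In the last step we used
$|\sqrt2\,i-u\sqrt{1-X}|\ge\frac12|\sqrt2\,i-y\sqrt{1-X}|-\frac12|y-u|$.

The sequence $i\mapsto\sqrt2\,i-\sqrt{(1-X)(i^2+j^2)}$ has increments at least
$\sqrt2-1$. The last exponential therefore has a bounded sum over $i$,
uniformly in $X$ and $j$. Integrating over $\mathcal C$ with \eqref{eq:arc}
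proves \eqref{eq:factor}.

Now fix one of the two families and a point $x\in\Sd$, and let $N=d-1$. Let
$F_x(m_1,\dots,m_N)$ be the value of \eqref{eq:GT} at $x$, extended by zero to
$\mathbb Z^N$. Write
$\chi_{\bm j}=\chi_{j_1}\otimes\dots\otimes\chi_{j_N}$ and choose $j_d$ with
$\ell\in E_{j_d}$. Since $\|c\|_{W(E_{j_1})}\le2$,
\[
\|F_x\chi_{\bm j}\|_W\lesssim
\prod_{t=2}^d\|p_t(\cdot,\cdot;\theta_t)\|_{W(E_{j_t}\times E_{j_{t-1}})}.
\]
Summing successively over $j_1,j_2,\dots,j_N$ with \eqref{eq:factor}, we obtain
\begin{equation}\label{eq:amalgam}
\sum_{\bm j}\|F_x\chi_{\bm j}\|_W\lesssim j_d^{\,d-1}\lesssim\ell^{N/2}.
\end{equation}
Each nonzero $F_x\chi_{\bm j}$ is supported in a box with sides
$O(\sqrt\ell)$.

\step{Step 5: A local cosine basis.}
Let $\mathcal I=\{1,\dots,\ell+N\}$ for the cosine family and
$\mathcal I=\{2,\dots,\ell+N\}$ for the sine family. Put
$h=\lfloor\sqrt\ell\rfloor$. Split $\mathcal I$ into consecutive blocks with
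half-integer endpoints $\alpha_0<\alpha_1<\cdots$ and lengths
$h_b=\alpha_{b+1}-\alpha_b\in[h,2h]$. Fix a smooth function $\omega$ with
$\omega(t)=0$ for $t\le-1/4$, $\omega(t)=1$ for $t\ge1/4$ and
$\omega(t)^2+\omega(-t)^2=1$. For $m\in\mathbb Z$ and integers
$0\le\nu<h_b$, set
\begin{gather*}
w_b(m)=\omega\Bigl(\frac{m-\alpha_b}{h}\Bigr)\,
\omega\Bigl(\frac{\alpha_{b+1}-m}{h}\Bigr),\\
v_{b,\nu}(m)=\sqrt{\frac2{h_b}}\;w_b(m)
\cos\frac{\pi(\nu+\frac12)(m-\alpha_b)}{h_b}.
\end{gather*}
At the two outer endpoints, replace the corresponding factor $\omega(\cdot)$
by $\omega(1+\cdot)$, which equals one on $\mathcal I$.

The restrictions of the $v_{b,\nu}$ to $\mathcal I$ form an orthonormal basis
of $\mathbb R^{\mathcal I}$ \cite{CM91,Mal90}. Indeed, the normalized cosines
are the orthonormal cosine basis of type IV on their block. They are even
about $\alpha_b$ and odd about $\alpha_{b+1}$. Inserting the windows therefore
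amounts to a plane rotation of each pair of coordinates placed symmetrically
about an interior endpoint, within distance $h/4$ of it.

Each $w_b$ is bounded, is supported on $O(h)$ points, and has second
differences $O(h^{-2})$. Summation by parts gives
$|\sum_mw_b(m)e^{\ii mt}|\lesssim h(1+h|t|)^{-2}$ for $|t|\le\pi$. The
frequencies of the cosines are $\pi/h_b$ apart, so
\[
\sup_t\sum_\nu\Bigl|\sum_{m\in\mathbb Z}v_{b,\nu}(m)e^{\ii mt}\Bigr|
\lesssim h^{1/2}.
\]
Enumerate the basis as $\{v_a\}$. Let $u$ be supported in the intersection of
$\mathcal I^N$ with a box of sides $O(h)$. Only boundedly many $N$-tuples of
windows meet this box. Writing $u$ as an integral of characters, we get
\begin{equation}\label{eq:cosine}
\sum_{a_1,\dots,a_N}\bigl|\langle u,v_{a_1}\otimes\dots\otimes v_{a_N}\rangle\bigr|
\lesssim h^{N/2}\|u\|_W.
\end{equation}

\step{Step 6: The change of basis.}
The translation $\bm m\mapsto(m_1+1,\dots,m_N+N)$ maps the index set of the
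chosen family onto the strictly increasing $N$-tuples in $\mathcal I$. By the
Cauchy--Binet formula, the square matrix
\[
O_{\bm a,\bm m}=\det\bigl(v_{a_i}(m_t+t)\bigr)_{i,t=1}^N,\qquad
a_1<\dots<a_N,
\]
is orthogonal. Hence the functions
$Y_{\bm a}(x)=\sum_{\bm m}O_{\bm a,\bm m}F_x(\bm m)$, taken from both
families, form a real orthonormal basis of $\cE_\ell$.

Let $\tilde F_x$ be the translate of $F_x$ under the same map. Expanding the
determinants, and applying \eqref{eq:cosine} to the translate of each piece in
\eqref{eq:amalgam}, gives
\[
\sum_{a_1<\dots<a_N}|Y_{\bm a}(x)|
\le\sum_{a_1,\dots,a_N}
\bigl|\langle\tilde F_x,v_{a_1}\otimes\dots\otimes v_{a_N}\rangle\bigr|
\lesssim h^{N/2}\ell^{N/2}\le\ell^{3(d-1)/4}.
\]
Adding the two families completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Let $\kappa=(d+1)/2$ and $f\in\cB$, and use the bases of
Theorem~\ref{thm:basis}.

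\step{Step 1: Sparsity of the coefficients.}
Let $\mathcal U_j$ send a function to its coefficients of degrees
$2^j\le\ell<2^{j+1}$. Its norm from $L^2$ to $\ell^2$ is one. By
Theorem~\ref{thm:basis}, its norm from $L^1$ to $\ell^1$ is at most a constant
times $2^{j(1+3(d-1)/4)}=2^{j(d+\kappa)/2}$. By the Riesz--Thorin theorem, its
norm from $L^p$ to $\ell^p$ is $O(2^{j(d+\kappa)\tau})$. Since
$\mathcal U_jf=\mathcal U_j(A_j^2f+A_{j+1}^2f)$, this and \eqref{eq:tail} give
\begin{equation}\label{eq:sparsity}
\|\mathcal U_jf\|_{\ell^p}\lesssim c_j2^{j(\kappa\tau-s')},\qquad
\|\mathcal U_jf\|_{\ell^2}\lesssim2^{-js'},
\end{equation}
where $c_j=2^{js}(\|A_jf\|_p+\|A_{j+1}f\|_p)$ is bounded in $\ell^q$.

\step{Step 2: Thresholding.}
Keep the empirical coefficients with $\ell<2^J$ and discard those with
$\ell>N_n$. These degrees cost $O(2^{Jd}/n+N_n^{-2s'})$. For the other degrees,
with $2^j\le\ell<2^{j+1}$, apply
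$\mathcal S_t(z)=\operatorname{sign}(z)(|z|-t)_+$ at the level
\[
t_j=\sigma\sqrt{\gamma\Lambda_j/n},\qquad\Lambda_j=1+j-J,\qquad\gamma=2dv^2,
\]
where $v$ is given by Lemma~\ref{lem:noise}. Only levels with $2^j\le n$
occur, so $\Lambda_j\lesssim\log n$.

If $|\epsilon|\le t$, then $|\mathcal S_t(a+\epsilon)-a|\le\min(|a|,2t)$.
Since $\mathcal S_t$ is $1$-Lipschitz, for all real $a$ and $\epsilon$ we have
\[
|\mathcal S_t(a+\epsilon)-a|^2\le8\min(a^2,t^2)+2(|\epsilon|-t)_+^2.
\]
The last term is a convex function of the noise. By Lemma~\ref{lem:noise} and
the Gaussian tail bound, its mean for one coefficient of level $j$ is
$O(n^{-1}e^{-d\Lambda_j})$. In the regression model there is an additional
$O(n^{-3})$ for each of the $O(n)$ coefficients. Level $j$ contains
$O(2^{jd})$ coefficients, so these terms sum to $O(2^{Jd}/n)$.

The first terms at level $j$ sum to at most
\[
8\min\bigl\{t_j^{2-p}\|\mathcal U_jf\|_{\ell^p}^p,\
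\|\mathcal U_jf\|_{\ell^2}^2\bigr\}.
\]
By \eqref{eq:sparsity} and Lemma~\ref{lem:sum}, the total risk is
$O(\rho_n^2(\kappa))$.
\end{proof}

\end{document}
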